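# Averaging as a safeguard: global convergence of unit-step BFGS and of the Anderson stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secant methods can fail on smooth convex problems, and are therefore run with a linesearch, a trust region, or a cap on the step. This paper shows that averaging the secant updates is enough. We replace the BFGS update by an explicit convex combination of itself and the previous matrix. The resulting proximal quasi-Newton method always takes the unit step, and uses no function values, problem constants, or acceptance tests. It converges in value on every convex composite problem with a Lipschitz gradient and a solution, from any point and any positive definite matrix. Convergence is linear under strong convexity, and superlinear when the Hessian at the solution is positive definite. The proof rests on an exact identity linking the residual to the determinant of the metric. The same identity shows that the one-dimensional Anderson stepsize needs no safeguard when it has full memory, even if the gradient is only locally Hölder continuous, provided the solution set is bounded. Every finite memory can fail.

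## I. Introduction

Regularized regression, signal recovery and constrained control all lead to problems of the form

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x), \tag{P}
$$

with $f$ convex and differentiable, and $g$ convex but possibly nonsmooth. Many algorithms for (P) are instances of the iteration

$$
x^{k}=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{g(x)+\langle\nabla f(x^{k-1}),x\rangle+\tfrac12\|x-x^{k-1}\|_{B_k}^2\Big\},\qquad k\ge1, \tag{1}
$$

where $B_k\succ0$ and $\|x\|_B^2:=\langle x,Bx\rangle$. The choice $B_k=I/\gamma_k$ gives the proximal gradient method. For $g=0$, (1) is the *unit step* $x^k=x^{k-1}-B_k^{-1}\nabla f(x^{k-1})$.

Secant methods learn $B_{k+1}$ from $s^k:=x^k-x^{k-1}$ and $y^k:=\nabla f(x^k)-\nabla f(x^{k-1})$. The best known examples are the Barzilai-Borwein (BB) stepsizes [2] and the update

$$
\operatorname{BFGS}(B,s,y):=B+\frac{yy^\top}{\langle s,y\rangle}-\frac{Bss^\top B}{\langle s,Bs\rangle}.
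$$

Neither is reliable on its own. In dimension one both reduce to the secant method, which can cycle on a smooth and strongly convex function [6].

For BFGS the classical remedy is a linesearch [7, 19], for which explicit global rates are now available [8, 12]. Faster rates have been obtained with other choices of curvature pairs [26]. Linesearch-free variants shorten or regularize the step using second-order information, problem constants, or bounds on the accuracy of $B_k$ [1, 10, 23, 24]. Updates that relax the secant equation have also been proposed, in order to preserve positive definiteness [20] or to tolerate noise [4, 11].

For scalar stepsizes, the adaptive methods of [14, 15, 17] offer a remedy that needs neither function values nor constants, and have been combined with BB steps in [13, 25]. Ou and Themelis [18] turned them into a general *safeguard*: a fast stepsize becomes globally convergent once it is capped by the adaptive one. The best performer in their experiments is the one-dimensional Anderson stepsize with memory $m$,

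$$
\gamma_{k+1}=\frac{\sum_{i=k-m+1}^k\langle s^i,y^i\rangle}{\sum_{i=k-m+1}^k\|y^i\|^2}. \tag{2}
$$

Two questions follow. Does (2) need the cap? And can a full quasi-Newton matrix be globalized as cheaply as a scalar, without losing superlinear convergence? We answer both, starting from the observation in [18] that (2) is a weighted average of BB stepsizes. The basic assumptions are those of [18].

**Assumption 1.** In problem (P):

- **A1.** $f:\mathbb R^n\to\mathbb R$ is convex, and $\nabla f$ is locally Hölder continuous of order $\nu\in(0,1]$.
- **A2.** $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex.
- **A3.** $\operatorname{argmin}\varphi\ne\emptyset$.

Where explicitly allowed, $\nu=0$ means that $f$ is any real-valued convex function and $\nabla f$ is any selection of its subgradients.

### A. Contributions

The main result, Theorem 5, concerns iteration (1) with

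$$
B_{k+1}=(1-\theta_k)B_k+\theta_k\operatorname{BFGS}(B_k,s^k,y^k),\qquad
\theta_k=\frac{\langle s^k,y^k\rangle}{\langle s^k,y^k\rangle+3\langle s^k,B_ks^k\rangle}. \tag{3}
$$

If $\nabla f$ is Lipschitz, then $\varphi(x^k)\to\min\varphi$ for every $x^0$ and every $B_1\succ0$. The rate is $\exp(-K/(3\kappa+1))$ when $f$ has condition number $\kappa$. It is superlinear, with an explicit bound, when $\nabla^2f(x^\star)\succ0$. To our knowledge, no earlier quasi-Newton method has these guarantees while taking only unit steps and using nothing but one gradient per iteration.

We also determine whether the Anderson stepsize needs its safeguard. For every finite $m$ it does, already for a logistic loss on the real line (Proposition 1). For $m=\infty$ it does not, as long as the solution set is bounded (Theorem 6). The rate is then $O(K^{-2\nu/(1+\nu)})$, against the $O(K^{-\nu})$ proved in [18] for safeguarded stepsizes. For $g=0$ it is $O(K^{-(1+\nu)/2})$, and the nonsmooth case $\nu=0$ is included.

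### B. Paper organization

Section II shows why finite memory fails and derives (3) from the Anderson stepsize. Section III proves the identity behind both theorems and analyzes (3). Section IV returns to scalar stepsizes, and Section V discusses the limits of the results.

## II. Averaging as a safeguard

For iterates of (1) we write

$$
a_k:=\langle s^k,y^k\rangle\ge0,\quad
\lambda_k:=\|s^k\|_{B_k}^2,\quad
\xi^k:=y^k-B_ks^k,\quad
P_k:=\varphi(x^k)-\min\varphi .
$$

The optimality condition of (1) is

$$
-B_ks^k-\nabla f(x^{k-1})\in\partial g(x^k), \tag{4}
$$

so that $\xi^k\in\partial\varphi(x^k)$. Thus, with unit steps, the error in the secant equation is also the optimality residual. If $s^k=0$ then $x^k$ solves (P), so we assume throughout that $s^k\neq0$.

### A. Motivating example: the Anderson stepsize

For $m=1$, rule (2) is a BB stepsize and fails by [6]. No longer window repairs this.

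**Proposition 1 (finite memory can diverge).** *Let $m\ge2$, $c=1/(2m+5)$, $g=0$, and*

$$
f(x)=\log(1+\exp(-x))+cx,\qquad x\in\mathbb R .
$$

*This function is strictly convex, has a Lipschitz derivative, and has a unique minimizer. Start from any large enough $x^0$, take $m$ gradient steps of stepsize $1$, and then use (2). The iterates are unbounded.*

*Proof.* We have $f'(x)=c-1/(1+\exp x)$ and $0<f''(x)\le\exp(-|x|)$, which gives the stated properties of $f$.

Suppose that $x^{k-m},\dots,x^k\in[T,2T]$, as holds for $k=m$ and $T=x^0/2$. All $o(\cdot)$ terms below refer to $T\to\infty$ and are uniform over such configurations.

The stepsize $\gamma_{k+1}$ is an average of ratios $s^i/y^i\ge\exp T$. Hence $\rho:=\gamma_{k+1}f'(x^k)\ge\frac c2\exp T$ and $x^{k+1}=-\rho+o(\rho)$.

Consider a step between two points with $T\le|x|\le2\rho$. If it crosses the origin then $|y^i|=1+o(1)$, and otherwise $y^i=o(1)$. So if the window consists of such steps and contains a crossing, then (2) equals the mean length of the crossings in the window, up to $o(\rho)$.

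Since $m\ge2$, both $\gamma_{k+2}$ and $\gamma_{k+3}$ are therefore $\rho+o(\rho)$, and

$$
x^{k+2}=-c\rho+o(\rho),\qquad x^{k+3}=(1-2c)\rho+o(\rho).
$$

The crossing $s^{k+3}$ stays in the window for the next $m$ steps, each of which moves left by at most $c\rho+o(\rho)$. Because $(m+2)c<\frac12$, the points $x^{k+3},\dots,x^{k+3+m}$ lie in $[\rho/2,\rho]$ when $T$ is large. This is the initial configuration with $\rho/2\ge2T$ in place of $T$, and induction concludes. ∎

The method overshoots each time it forgets the previous overshoot. This suggests keeping all the pairs:

$$
\gamma_{k+1}=\frac{A_k}{Y_k},\qquad
A_k:=A_0+\sum_{i=1}^ka_i,\qquad
Y_k:=Y_0+\sum_{i=1}^k\|y^i\|^2 . \tag{5}
$$

Here $A_0,Y_0>0$ are arbitrary. Taking them from an initial pair with positive inner product gives exactly (2) with $m=\infty$.

### B. The matrix case

With $\tau_k=A_{k-1}$, rule (5) can be written recursively as

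$$
\frac1{\gamma_{k+1}}=\frac{1-\theta_k}{\gamma_k}+\frac{\|y^k\|^2}{\tau_k+a_k},
\qquad \theta_k:=\frac{a_k}{\tau_k+a_k}. \tag{6}
$$

The old curvature estimate has weight $\tau_k$, and the new estimate $\|y^k\|^2/a_k$ has weight $a_k$. Giving the same weights to $B_k$ and to its BFGS update yields

$$
B_{k+1}=B_k+\frac{y^k(y^k)^\top}{\tau_k+a_k}-\theta_k\frac{B_ks^k(s^k)^\top B_k}{\lambda_k}, \tag{7}
$$

which is well defined also when $a_k=0$.

Superlinear convergence requires the matrix to keep learning near the solution, so $\tau_k$ should shrink with the steps. The choice $\tau_k=3\lambda_k$ does this, and gives (3).

> **Algorithm 1** (averaged BFGS with unit steps)
>
> **Require** $x^0\in\mathbb R^n$ and $B_1\succ0$.
>
> **Repeat for** $k=1,2,\dots$
>
> 1. Compute $x^k$ by (1).
> 2. Compute $B_{k+1}$ by (7) with $\tau_k=3\lambda_k$.

Like BFGS, the algorithm commutes with linear changes of variables. For $g=0$ an iteration costs one gradient and $O(n^2)$ operations, since (7) has rank two.

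## III. Convergence of secant methods revisited

### A. A conservation law

The following lemma is purely algebraic, and we drop the iteration index.

**Lemma 2 (conservation law).** *Let $B\succ0$, $\tau>0$, $s\ne0$ and $a=\langle s,y\rangle\ge0$. Set $\lambda=\|s\|_B^2$, $\theta=a/(\tau+a)$ and $\xi=y-Bs$.*

*(i) The matrix $B_+$ given by (7) is positive definite and, with $\delta=\det B_+/\det B$,*

$$
\boxed{\ \frac{\|\xi\|^2_{B_+^{-1}}}{\tau+a}+\frac1{(1-\theta)\delta}=1+\frac\lambda\tau\ } \tag{8}
$$

*Moreover, $\delta\ge1-\theta$ and $B_+\preceq\frac{\delta}{1-\theta}B$.*

*(ii) Let instead $B=I/\gamma$ and $B_+=I/\gamma_+$, with $\gamma_+$ given by (6), and let $\delta=\gamma/\gamma_+$. Then (8) holds with "$\le$".*

*Proof.* Let $W=(\tau+a)(B-\theta Bss^\top B/\lambda)$ in case (i), and $W=\tau B$ in case (ii). In both cases $W\succ0$ and $Ws=\tau Bs$. Put

$$
r=\lambda/\tau,\qquad u=a/\tau,\qquad v=\|y\|^2_{W^{-1}},
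$$

so that $1+u=1/(1-\theta)$. From $W^{-1}Bs=s/\tau$ we get $\|\xi\|^2_{W^{-1}}=v-2u+r$ and $\langle\xi,W^{-1}y\rangle=v-u$. The Sherman-Morrison formula then gives

$$
\|\xi\|^2_{(W+yy^\top)^{-1}}=v-2u+r-\frac{(v-u)^2}{1+v}=1+r-\frac{(1+u)^2}{1+v}. \tag{9}
$$

Note also that $yy^\top\preceq vW$, by Cauchy-Schwarz.

In case (i), $(\tau+a)B_+=W+yy^\top$ and $\det W=(\tau+a)^n(1-\theta)\det B$. Hence $\delta=(1-\theta)(1+v)$, and (9) is (8). The remaining claims follow from $v\geq 0$ and $W\preceq(\tau+a)B$.

In case (ii), $(\tau+a)B_+=(1+v)W\succeq W+yy^\top$. Again $\delta=(1-\theta)(1+v)$, and (9) gives the inequality. ∎

The law says that a large new residual forces a large increase of the determinant. Smoothness limits how much the determinant can grow, and this will take the place of a descent condition.

### B. Preliminary results

**Fact 3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, $s=x-x'$ and $y=\nabla f(x)-\nabla f(x')$.*

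*(i) [3, Thm. 5.8] If $\nabla f$ is $L$-Lipschitz, then $\|y\|^2\le L\langle s,y\rangle$.*

*(ii) [17, Fact 2.2] If $\nabla f$ is locally $\nu$-Hölder with $\nu\in(0,1]$, then for every bounded set there is $M$ such that $\|y\|^2\le M\langle s,y\rangle^{2\nu/(1+\nu)}$ for all $x,x'$ in that set.*

For $\nu=0$, the bound in (ii) reads $\|y\|^2\le M$. It holds because subgradients are bounded on bounded sets.

The next inequalities are standard for scalar stepsizes; for the first, see [17, Lem. 3.1].

**Lemma 4.** *Let Assumption 1 hold with $\nu\in[0,1]$, and consider (1) with any matrices $B_k\succ0$. For $k\ge1$ and $w\in\operatorname{dom}g$,*

$$
\lambda_{k+1}\le\varepsilon_k:=\|\xi^k\|^2_{B_{k+1}^{-1}}, \tag{10}
$$

$$
2\big(\varphi(x^k)-\varphi(w)\big)\le\|x^{k-1}-w\|^2_{B_k}-\|x^k-w\|^2_{B_k}+2a_k-\lambda_k. \tag{11}
$$

*In particular, $P_k\le P_{k-1}+a_k-\lambda_k$ for $k\ge2$.*

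*Proof.* Apply monotonicity of $\partial g$ to (4) at $k$ and $k+1$. This gives $\lambda_{k+1}\le-\langle s^{k+1},\xi^k\rangle\le\sqrt{\lambda_{k+1}\varepsilon_k}$, which proves (10).

By convexity of $f$,

$$
f(w)\ge f(x^{k-1})+\langle\nabla f(x^{k-1}),w-x^{k-1}\rangle\ge f(x^k)-a_k+\langle\nabla f(x^{k-1}),w-x^k\rangle .
$$

Adding the subgradient inequality for (4) yields $\varphi(w)\ge\varphi(x^k)-a_k+\langle B_ks^k,x^k-w\rangle$. Expanding the inner product gives (11). The last claim is the case $w=x^{k-1}$. ∎

### C. Convergence analysis

Let $h(t):=t-1-\log t\ge0$, and let $\psi(B):=\operatorname{tr}B-n-\log\det B$ be the sum of $h$ over the eigenvalues of $B$. Comparing trace and determinant is an idea of Powell [19], and $\psi$ is the potential of Byrd and Nocedal [7]. The way an explicit superlinear rate is extracted from such a potential follows Rodomanov and Nesterov [21]. The new ingredient is (8).

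**Theorem 5.** *Let Assumption 1 hold with $\nabla f$ globally $L$-Lipschitz. Run Algorithm 1 from any $x^0\in\mathbb R^n$ and $B_1\succ0$, and set*

$$
b:=\max\{L,\tfrac1n\operatorname{tr}B_1\},\qquad C:=13^n\lambda_1\big(b^n/\det B_1\big)^4 .
$$

*(i) $\varphi(x^k)\to\min\varphi$.*

*(ii) If $\operatorname{argmin}\varphi$ is bounded, then $\min_{1\le k\le K}P_k=O(\log K/K)$.*

*(iii) If $f$ is $\mu$-strongly convex, $\kappa=L/\mu$, and $x^\star$ is the solution, then for all $K\ge1$*

$$
\|x^K-x^\star\|^2\le\frac{nbC}{\mu^2}\exp\Big(-\frac{K-3\operatorname{tr}B_1/\mu}{3\kappa+1}\Big).
$$

*(iv) Suppose that $f\in C^2$ and $H:=\nabla^2f(x^\star)\succ0$ at a solution $x^\star$. Let $J_k:=\int_0^1\nabla^2f(x^{k-1}+ts^k)\,dt$ and*

$$
\sigma_k:=\|H^{-1/2}J_kH^{-1/2}-I\|,\qquad
S_K:=\psi(H^{-1/2}B_1H^{-1/2})+\sum_{k=1}^K\sigma_k .
$$

*Then $S_K=o(K)$, and*

$$
\|\xi^K\|^2_{H^{-1}}\le2\lambda_1\Big(\frac{40S_K}{K}\Big)^K\quad\text{whenever }K\ge S_K. \tag{12}
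$$

*In particular, $x^k\to x^\star$ R-superlinearly. If $\nabla^2f$ is Hölder continuous at $x^\star$, then $S_K$ is bounded and the convergence is Q-superlinear.*

*Proof.* Define

$$
\delta_k:=\frac{\det B_{k+1}}{\det B_k},\qquad
\Delta_k:=\prod_{i=1}^k\delta_i,\qquad
U_k:=-\sum_{i=1}^k\log(1-\theta_i)\ \ge\ \sum_{i=1}^k\theta_i .
$$

The quantity $U_k$ measures how much the matrix has been updated. We first show that the residual is exponentially small in $U_k$.

**Claim 1.** *With $\Lambda_k:=\lambda_1\Delta_k^3\exp(-2U_k)$, one has $\varepsilon_k\le\Lambda_k$ and $a_k\le8\theta_k\Lambda_k$.*

For $\tau_k=3\lambda_k$, the law (8) reads

$$
X_k+3Z_k=4,\qquad\text{where}\quad X_k:=\frac{(1-\theta_k)\varepsilon_k}{\lambda_k}\geq 0,\quad Z_k:=\frac1{(1-\theta_k)\delta_k}>0. \tag{13}
$$

The arithmetic-geometric mean (AM-GM) inequality gives $X_kZ_k^3\le1$, that is,

$$
\varepsilon_k\le\lambda_k(1-\theta_k)^2\delta_k^3 .
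$$

By (10) and induction, the right-hand side is at most $\Lambda_k$. Since $Z_k\le\frac43$, we also get

$$
a_k=\frac{3\theta_k\lambda_k}{1-\theta_k}=3\theta_kZ_k^3\,\lambda_k(1-\theta_k)^2\delta_k^3\le8\theta_k\Lambda_k .
$$

**Claim 2.** *$\|\xi^k\|^2\le nbC\exp(-U_k)$ for all $k$, and $\sum_ka_k\le8C$.*

By (7) and Fact 3(i),

$$
B_{k+1}\preceq B_k+L\theta_kI,\qquad
\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L\theta_k-\theta_k\frac{\|B_ks^k\|^2}{\lambda_k}. \tag{14}
$$

Thus $\operatorname{tr}B_{k+1}\le nb(1+U_k/n)$. Let

$$
N_k:=\frac{b^n}{\det B_1}\Big(1+\frac{U_k}n\Big)^n .
$$

AM-GM applied to the eigenvalues gives $\det B_1\le b^n$ and $\Delta_k\le N_k$. In particular $N_k\geq 1$ and $\operatorname{tr}B_{k+1}\le nbN_k$. Since $(1+t)^4\le13\exp t$ for $t\ge0$,

$$
N_k\Lambda_k\le\lambda_1N_k^4\exp(-2U_k)\le C\exp(-U_k).
$$

The first assertion now follows from $\|\xi^k\|^2\le\varepsilon_k\operatorname{tr}B_{k+1}$. The second follows by summing

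$$
a_k\le8C\theta_k\exp(-U_{k-1})=8C\big(\exp(-U_{k-1})-\exp(-U_k)\big).
$$

**Claim 3.** *Assertion (i) holds.*

Fix a solution $x^\star$, and let $D_k:=\|x^k-x^\star\|^2_{B_{k+1}}$ and $\Pi_k:=\Delta_k\exp U_k$. By Lemma 2(i), the sequence $\Pi_k$ is nondecreasing from $\Pi_0=1$, and $B_{k+1}\preceq(\Pi_k/\Pi_{k-1})B_k$. Hence (11) gives

$$
\frac{D_k}{\Pi_k}+\frac{2P_k}{\Pi_{k-1}}\le\frac{D_{k-1}}{\Pi_{k-1}}+2a_k .
$$

By Claim 2, both $D_k/\Pi_k$ and $\sum_k2P_k/\Pi_{k-1}$ are at most $C':=D_0+16C$.

If $U_k$ is bounded, then so is $\Pi_k\le N_k\exp U_k$, and $\sum_kP_k<\infty$. If $U_k\to\infty$, we use $\xi^k\in\partial\varphi(x^k)$ to obtain

$$
P_k^2\le\langle\xi^k,x^k-x^\star\rangle^2\le\varepsilon_kD_k\le C'\Lambda_k\Pi_k\le C'\lambda_1N_k^4\exp(-U_k).
$$

This tends to zero, because $N_k$ is a polynomial in $U_k$.

**Claim 4.** *Assertion (ii) holds.*

The level sets of $\varphi$ are now bounded, so by (i) there is $D$ with $\|x^k-x^\star\|\le D$ for all $k$. Summing (11) and using the first part of (14) gives

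$$
2\sum_{k=1}^KP_k\le C'+LD^2U_K .
$$

This proves the claim for those $K$ with $U_K\le2\log K$. For the others, Claim 2 gives $P_K\le D\|\xi^K\|\le D\sqrt{nbC}/K$.

**Claim 5.** *Assertion (iii) holds.*

From $a_k\ge\mu\|s^k\|^2$ and $\lambda_k\le\|s^k\|\|B_ks^k\|$ we get

$$
\theta_k\frac{\|B_ks^k\|^2}{\lambda_k}=(1-\theta_k)\frac{a_k\|B_ks^k\|^2}{3\lambda_k^2}\ge(1-\theta_k)\frac\mu3 .
$$

Summing the trace inequality in (14) yields $0\le\operatorname{tr}B_1+(L+\frac\mu3)U_K-\frac\mu3K$. Therefore

$$
U_K\ge\frac{K-3\operatorname{tr}B_1/\mu}{3\kappa+1}.
$$

It remains to combine Claim 2 with $\mu\|x^K-x^\star\|\le\|\xi^K\|$.

**Claim 6.** *Assertion (iv) holds.*

The function $\varphi$ is strongly convex near $x^\star$, so $x^\star$ is the only solution and (i) implies $x^k\to x^\star$. Consequently $\sigma_k\to0$, $S_K=o(K)$, and $\|x^k-x^\star\|=O(\|\xi^k\|)$.

A linear change of variables leaves $a_k,\lambda_k,\varepsilon_k,\delta_k$ unchanged, so we may assume that $H=I$. Since $y^k=J_ks^k$ with $J_k\succeq0$,

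$$
\|y^k\|^2\le(1+\sigma_k)a_k,\qquad a_k\ge(1-\sigma_k)\|s^k\|^2 .
$$

Put $t_k:=a_k/\lambda_k$ and $\zeta_k:=4/(3+t_k)$, so that $\theta_k=t_k/(3+t_k)$. Taking traces in (7) and using $\|B_ks^k\|^2/\lambda_k\ge\lambda_k/\|s^k\|^2$, we find

$$
\operatorname{tr}B_{k+1}-\operatorname{tr}B_k\le\frac{(1+\sigma_k)t_k-(1-\sigma_k)}{3+t_k}\le1-\zeta_k+\sigma_k .
$$

By (13), $1/\delta_k=\zeta_k(1-X_k/4)$, and so $-\log\delta_k\le\log\zeta_k-X_k/4$. Adding the two estimates and summing over $k$ gives

$$
\psi(B_{K+1})+\sum_{k=1}^Kh(\zeta_k)+\frac14\sum_{k=1}^KX_k\le S_K. \tag{15}
$$

Next, with $\mathrm e=\exp(1)$,

$$
\frac{\varepsilon_k}{\lambda_k}=\frac{4X_k}{3\zeta_k}\le\frac{4\mathrm e}3X_k\exp h(\zeta_k).
$$

Also $\|B_{K+1}\|\le2\exp\psi(B_{K+1})$, because $t\le2\exp h(t)$ for all $t>0$. Using (10), (15), and AM-GM on the $X_k$, we obtain

$$
\|\xi^K\|^2\le\|B_{K+1}\|\,\lambda_1\prod_{k=1}^K\frac{\varepsilon_k}{\lambda_k}
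\le2\lambda_1\exp(S_K)\Big(\frac{16\mathrm eS_K}{3K}\Big)^K .
$$

This implies (12), since $16\mathrm e^2/3<40$.

Finally, let $\nabla^2f$ be Hölder continuous at $x^\star$. The rate just proved makes $\sigma_k$ summable. Then (15) shows that $B_k$ is bounded, $\zeta_k\to1$ and $X_k\to0$. Hence $\varepsilon_k/\lambda_k\to0$, and so $\|\xi^k\|=o(\|s^k\|)$. It follows that

$$
\|x^k-x^\star\|=o\big(\|x^k-x^\star\|+\|x^{k-1}-x^\star\|\big),
$$

which is Q-superlinear convergence. ∎

As an example, let $f$ be a $\mu$-strongly convex quadratic, let $g$ be arbitrary, and take $B_1=\beta I$ with $\beta\le\mu$. Then $\sigma_k=0$ and $S_K\le n\log(L/\beta)$. For $\beta=\mu$, (12) gives the rate $(40n\log\kappa/K)^K$, which has the form of the local rate of unconstrained BFGS in [21].

Global Lipschitz continuity entered the proof only through $\|y^k\|^2\le La_k$. By Fact 3(ii), local Lipschitz continuity therefore suffices when $\operatorname{dom}g$ is bounded, with $M$ in place of $L$.

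## IV. Choice of stepsizes: Anderson with full memory

For scalar stepsizes, the conservation law bounds the steps without any use of smoothness. This allows a purely local assumption on $\nabla f$.

**Theorem 6.** *Let Assumption 1 hold, with $\nu=0$ allowed if $g=0$, and let $\operatorname{argmin}\varphi$ be bounded. Consider the proximal gradient method with stepsizes (5), from any $x^0$ and any $A_0,Y_0>0$. The iterates are bounded, $\varphi(x^k)\to\min\varphi$, and*

$$
\frac1K\sum_{k=1}^KP_k=
\begin{cases}
O\big(K^{-2\nu/(1+\nu)}\big)&\text{in general,}\\[2pt]
O\big(K^{-(1+\nu)/2}\big)&\text{if }g=0.
\end{cases}
$$

*If $\nu=1$, then $\sum_kP_k<\infty$ and $x^k$ converges to a solution.*

*Proof.* Fix a solution $x^\star$. Let

$$
R_k:=\frac{A_k}{\sqrt{Y_k}},\qquad r_k:=\frac{\lambda_{k+1}}{A_k},\qquad \bar R:=R_0\exp(r_0/2),\qquad \alpha:=\frac{2\nu}{1+\nu}.
$$

**Claim 1.** *The sequence $R_k^2\exp r_k$ is nonincreasing. In particular, $A_k\le\bar R\sqrt{Y_k}$ and $\|s^{k+1}\|\le\bar R$.*

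Note that $R_k^2=A_k\gamma_{k+1}$. Lemma 2(ii) with $\tau=A_{k-1}$, together with (10), gives

$$
\frac{R_k^2}{R_{k-1}^2}\le1+r_{k-1}-r_k\le\exp(r_{k-1}-r_k).
$$

The bound on the steps follows from $\|s^{k+1}\|^2=R_k^2r_k$.

**Claim 2.** *The iterates are bounded.*

The argument adapts the classical one for normalized subgradient steps [22]. Let $F:=g(x^\star)+\max_{\|w\|\le\bar R}f(x^\star-w)$. By (4), and by convexity of $f$ between $x^{k-1}$ and $x^\star-s^k$,

$$
\begin{aligned}
\tfrac1{\gamma_k}\langle s^k,x^k-x^\star\rangle
&\le g(x^\star)-g(x^k)+\langle\nabla f(x^{k-1}),x^\star-x^k\rangle\\
&\le F-g(x^k)-f(x^k-s^k).
\end{aligned}
$$

The set $\mathcal C:=\{(x,w):\|w\|\le\bar R,\ f(x-w)+g(x)\le F\}$ is closed and convex, and contains $(x^\star,0)$. Any recession direction of $\mathcal C$ has the form $(d,0)$ and satisfies $\varphi(x^\star+td)\le F$ for all $t\ge0$. Since $\varphi$ has bounded level sets, $d=0$. Hence $\mathcal C$ is bounded.

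At each iteration, either $(x^k,s^k)\in\mathcal C$ or $\langle s^k,x^k-x^\star\rangle<0$. In the second case $\|x^k-x^\star\|<\|x^{k-1}-x^\star\|$. The claim follows.

**Claim 3.** *The general rate holds.*

By Claim 2 and Fact 3(ii), $\|y^k\|^2\le Ma_k^\alpha$ for all $k$. Concavity of $t\mapsto t^\alpha$ and Claim 1 give

$$
Y_K\le Y_0+MK^{1-\alpha}A_K^\alpha\le Y_0+M\bar R^\alpha K^{1-\alpha}Y_K^{\alpha/2}.
$$

Therefore

$$
Y_K=O(K^{1-\nu}),\qquad A_K=O(K^{(1-\nu)/2}). \tag{16}
$$

Let $D:=\sup_k\|x^k-x^\star\|$. By (6), $1/\gamma_{k+1}-1/\gamma_k\le\|y^k\|^2/A_k$. Summing (11) thus gives

$$
2\sum_{k=1}^KP_k\le D^2\Big(\frac1{\gamma_1}+E_K\Big)+2A_K,\qquad E_K:=\sum_{k=1}^K\frac{\|y^k\|^2}{A_k}. \tag{17}
$$

If $\nu=1$, then $E_K\le Y_K/A_0$ is bounded. If $0<\nu<1$, then $0<\alpha<1$ and

$$
E_K\le MK^{1-\alpha}\Big(\sum_{k=1}^K\frac{a_k}{A_k^{1/\alpha}}\Big)^\alpha
\le MK^{1-\alpha}\Big(\int_{A_0}^\infty t^{-1/\alpha}\,dt\Big)^\alpha=O(K^{1-\alpha}).
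$$

Since $(1-\nu)/2\le1-\alpha$, the right-hand side of (17) is $O(K^{1-\alpha})$. The case $\nu=0$ is covered by the next claim.

**Claim 4.** *If $g=0$, then $\inf_kR_k>0$ and the improved rate holds.*

Let $G_k:=\|\nabla f(x^k)\|^2$, which is bounded by some $G$. Put $u_k:=a_k/A_{k-1}$ and $v_k:=\|y^k\|^2/Y_{k-1}$. From $s^k=-\gamma_k\nabla f(x^{k-1})$ we obtain

$$
v_k-2u_k=\frac{G_k-G_{k-1}}{Y_{k-1}},\qquad u_k^2\le\frac{G\|y^k\|^2}{Y_{k-1}^2}.
$$

Summation by parts bounds the partial sums of $v_k-2u_k$ above by $G/Y_0$. The series $\sum_ku_k^2$ converges, because $Y_k/Y_{k-1}$ is bounded and $\sum_k\|y^k\|^2/(Y_{k-1}Y_k)\le1/Y_0$. Since

$$
\log\frac{R_k^2}{R_{k-1}^2}=2\log(1+u_k)-\log(1+v_k)\ge2u_k-v_k-u_k^2,
$$

it follows that $R_k\ge R_{\min}>0$ for all $k$. Hence

$$
E_K\le\frac1{R_{\min}}\sum_{k=1}^K\frac{\|y^k\|^2}{\sqrt{Y_k}}\le\frac{2\sqrt{Y_K}}{R_{\min}},
$$

and (16) and (17) give the rate.

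**Claim 5.** *$P_k\to0$, and $x^k$ converges if $\nu=1$.*

Suppose first that $Y_k$ is bounded, as it is for $\nu=1$. Then $A_k$, $\gamma_k$ and $E_k$ are bounded, so $\sum_kP_k<\infty$ by (17). In particular, all limit points are optimal. For every solution $w$, (11) gives $\|x^k-w\|^2\le\|x^{k-1}-w\|^2+2\gamma_ka_k$, and the last term is summable. So $\|x^k-w\|$ converges. Choosing $w$ to be a limit point shows that $x^k\to w$.

Suppose now that $Y_k\to\infty$, so that $\gamma_{k+1}\le\bar R/\sqrt{Y_k}\to0$. Let $N:=\sup_k\|y^k\|^2$ and $d_k:=\operatorname{dist}(x^k,\operatorname{argmin}\varphi)$. Since $2a_k-\lambda_k\le\gamma_kN$, Lemma 4 gives

$$
d_k^2\le d_{k-1}^2-\gamma_k(2P_k-\gamma_kN),\qquad P_k\le P_{k-1}+\gamma_kN .
$$

Fix $\eta>0$ and consider $k$ so large that $\gamma_kN\le\eta$. Whenever $P_k>\eta$, neither $d_k$ nor $P_k+(N/\eta)d_k^2$ exceeds its previous value. By the rates already proved, $P_k\le\eta$ infinitely often. Hence $\limsup_kd_k$ is at most the largest distance from a point of $\{\varphi\le\min\varphi+\eta\}$ to the solution set.

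Letting $\eta\downarrow0$ gives $d_k\to0$, by compactness of the level sets. The same argument applied to $P_k+(N/\eta)d_k^2$ then gives $\limsup_kP_k\le\eta$ for every $\eta>0$. ∎

Claim 1 explains why no cap is needed. The least-squares fit (5) automatically satisfies

$$
\gamma_{k+1}\le\frac{\bar R}{\sqrt{Y_0+\sum_{i\le k}\|y^i\|^2}},
$$

so it never exceeds an AdaGrad stepsize [9] built on gradient differences, of the kind discussed in [5]. For $g=0$, the exponent $(1+\nu)/2$ is that of Nesterov's universal primal gradient method [16], which uses a linesearch and a target accuracy. Specially designed long-step schedules are faster on globally smooth problems [27]. Theorem 6 differs from these results in that it concerns an unmodified secant formula.

## V. Closing remarks

The results have three limitations.

1. Algorithm 1 is not a descent method, and the transient allowed by Theorem 5 is large. With $B_1=\mu I$, the bound in (iii) has a burn-in of order $n\kappa\log\kappa$, against $n\log\kappa$ for BFGS with a Wolfe linesearch [12].
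2. For $g\ne0$, step (1) is assumed to be solved exactly. With a full matrix this generally requires an inner solver.
3. The steps of (5) never exceed $\bar R$, so a very cautious initialization slows the method down.

We report no experiments, and do not claim that full memory retains the practical speed observed in [18] for $m=4$. Whether a limited-memory form of (3) converges globally remains open.
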